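\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\In}{{\rm in}}
\newcommand{\Out}{{\rm out}}
\newcommand{\mavg}{m_{\rm avg}}
\newcommand{\mmax}{m_{\rm max}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crly}{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Sparse Link Schedules for LMI-Certified Nonstationary Systems Interconnected over Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much communication a network of linear time-varying subsystems needs. The subsystems exchange data over a finite directed graph with a delay of one step, and the network is assumed to pass the standard block-diagonal matrix inequality test for an $\ell_2$-gain $\gamma$. Let $d_k$ bound the ranks of the maps through which subsystem $k$ writes to and reads from its links. For every $\epsilon\in(0,1)$, time-varying gains can be placed on the links so that the network passes the same test, changes by less than $\epsilon\gamma$ in the $\ell_2$-induced norm, and transmits on average $O(\sum_k d_k^2+\epsilon^{-2}\sum_k d_k)$ scalars per time-step. This count does not depend on the number of links, the orders of the subsystems, the time variation, or the stability margin. A bound valid at every time-step is also proved. It involves the orders of the subsystems, and the margin enters only through an additive squared logarithm. For $N$ subsystems with bounded $d_k$ and $N^{-1/2}\le\epsilon\le1/16$, the order $N/\epsilon^2$ is optimal in the worst case, whereas balanced truncation may have to keep on the order of $N^2$ links.
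\end{abstract}

\section{Introduction}
In a network of $N$ agents, the links can outnumber the agents by a factor of order $N$. The links then dominate the size of the model and, if the network is a distributed filter or controller, the communication needed to run it. It is therefore natural to ask how far the interconnection structure can be thinned without changing the input-output behavior appreciably.

Structure-preserving model reduction is commonly based on block-diagonal solutions of linear matrix inequalities (LMIs); see \citet{beck1996,li2005,sandberg2009}. \citet{source} develop balanced truncation (BT) for heterogeneous linear time-varying (LTV) subsystems on arbitrary directed graphs. They attach a state to each link, so truncation can shrink a link or switch it off at some or all time-steps, with an a priori bound on the error. Their bound does not say how many links can be dropped. Indeed, truncation only discards what is negligible, and many weak links may be essential as a group. For the network that averages $N$ scalar inputs, BT must keep at least $(1-\epsilon)N^2-N$ links to achieve error $\epsilon$; see Section~\ref{examplesection}.

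Spectral sparsification avoids this obstacle by strengthening the links that remain. \citet{bss} show that $O(N/\epsilon^2)$ reweighted edges approximate any undirected graph. Sparsification is applied to consensus and diffusion dynamics by \citet{siami2017} and \citet{fitz2026}, and to actuator scheduling by \citet{siami2021}. For directed graphs, \citet{sv} introduce singular value approximation, which is preserved under products of random walk matrices. Directed sparsifiers of optimal size have recently been obtained by \citet{anand2026} and \citet{peng2026}. These results on directed graphs are the closest to the problem treated here, and they can be applied to each time-step separately. They concern nonnegative scalar weights, however, whereas the couplings between general subsystems are matrix-valued and have no sign or symmetry pattern.

The present work proves a sparsification theorem for all networks of uniformly bounded LTV subsystems that satisfy the performance LMIs of \citet{farhood2015} at some level $\gamma$. Let $d_k$ be the port dimension of subsystem $k$, that is, the largest rank of the maps through which it writes to and reads from its links. Theorem~\ref{mainthm} gives link gains that preserve feasibility of the LMIs, cause an error less than $\epsilon\gamma$, and leave on average
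\[
O\Big(\sum_k d_k^2+\frac1{\epsilon^2}\sum_k d_k\Big)
\]
active scalar channels per time-step. The implied constant is absolute, and no link is assumed to be negligible. A second schedule obeys a similar bound at every time-step, with the subsystem orders added to $\sum_kd_k$ and an extra term $\log^2(2\tau)$, where $1/\tau$ is the margin of the LMIs. The second sum is necessary in the worst case, even if the subsystems are redesigned, so the average bound is optimal in order when $d_k=d\le\epsilon^{-2}$ and $N^{-1/2}\le\epsilon\le1/16$. Also, $\gamma$ cannot be replaced by the true norm of the network. The schedules are designed from the model, using its future values. They vary in time even if the network does not, so a link need not be removed permanently. The results assert existence, and no running time is claimed.

The main difficulty is that a perturbation of size $\epsilon$ in each step of the dynamics can build up to an error of order $\epsilon\tau\gamma$. We prevent this by coordinating the weights across time. At each step they are chosen to protect a storage function for the error, together with a few forecasts of its future state. Several tools are borrowed: the inverse-trace barrier of \citet{bss}, repeated partial coloring from \citet{reis2020}, degree preservation by linear constraints from \citet{jrt2024}, the second-order subspace argument of \citet{pesenti2023} and \citet{lau2024}, and the defect matrices $I-M^TM$ and $I-MM^T$ used by \citet{sv}.

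Section~\ref{prelimsection} recalls the state-space framework, and Section~\ref{methodsection} describes the reweighting of links. The error bounds are proved in Section~\ref{errorsection} and carried over to eventually time-periodic schedules in Section~\ref{etpsection}. Examples and lower bounds appear in Section~\ref{examplesection}, followed by closing remarks in Section~\ref{conclusionsection}.

\section{Preliminaries}\label{prelimsection}
\subsection{Notation}
All matrices are real, and time runs over $\mathbb N_0=\{0,1,\ldots\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$-induced norm of a system. The symbols $\prec$ and $\preceq$ refer to the semidefinite order, and $\diag$ forms a diagonal or block-diagonal matrix. Vectors and blocks of dimension zero are allowed.

\subsection{State-Space Representation}
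We use the model of \citet{farhood2015} and \citet{source}. A distributed system $G$ lives on a directed graph with vertices $V=\{1,\ldots,N\}$ and edges $E$. Vertex $k$ has a temporal state $x^{(k)}(t)$ of dimension $n^{(k)}(t)$, and edge $(i,j)$ has a spatial state $x^{(ij)}(t)$ of dimension $n^{(ij)}(t)$. The spatial states on the edges entering and leaving $k$ are stacked in $x_{\In}^{(k)}(t)$ and $x_{\Out}^{(k)}(t)$. All states start at zero and obey
\begin{equation}\label{eq:system}
\begin{bmatrix}x^{(k)}(t+1)\\x_{\Out}^{(k)}(t+1)\\y^{(k)}(t)\end{bmatrix}
=T^{(k)}(t)\begin{bmatrix}x^{(k)}(t)\\x_{\In}^{(k)}(t)\\u^{(k)}(t)\end{bmatrix}.
\end{equation}
Throughout, the norms and dimensions of the matrices $T^{(k)}(t)$ are bounded uniformly in $t$.

A \emph{channel} at time $t$ is a scalar component of one of the $x^{(ij)}(t)$. The number of channels is $m(t)=\sum_{(i,j)\in E}n^{(ij)}(t)$, which is at least the number of links in use. We set
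\[
\mmax(G)=\sup_t m(t)\qquad\text{and}\qquad \mavg(G)=\limsup_{s\to\infty}\frac1s\sum_{t<s}m(t).
\]

\begin{dfn}
The port dimension $d_k$ is the largest rank attained, over all $t$, by the second block row or the second block column of $T^{(k)}(t)$. We write
\[
\bar d=\sum_{k}d_k,\qquad \bar d_2=\sum_kd_k^2,\qquad \bar n=\bar d+\sup_t\sum_kn^{(k)}(t).
\]
\end{dfn}

An agent that broadcasts multiples of one scalar and responds to one weighted sum of the received scalars has $d_k\le1$, whatever its order and number of neighbors. If there is no direct feedthrough from $x_{\In}^{(k)}$ to $x_{\Out}^{(k)}$, then $d_k$ is at most the largest order of the subsystem plus its largest input or output dimension.

\subsection{Analysis Results}
\begin{dfn}
System $G$ is $\gamma$-certified if there are $\beta>0$ and uniformly bounded symmetric matrices $X^{(k)}(t)\succ\beta I$ and $X^{(ij)}(t)\succ\beta I$ such that, for all $t$ and $k$,
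\begin{equation}\label{eq:lmi}
T^{(k)}(t)^T\diag\big(X^{(k)}(t+1),X_{\Out}^{(k)}(t+1),I\big)\,T^{(k)}(t)
-\diag\big(X^{(k)}(t),X_{\In}^{(k)}(t),\gamma^2I\big)\prec-\beta I.
\end{equation}
Here $X_{\In}^{(k)}$ and $X_{\Out}^{(k)}$ are block-diagonal, with the blocks $X^{(ik)}$ and $X^{(kj)}$, respectively.
\end{dfn}

The next lemma collects two known facts. Part (a) is due to \citet{farhood2015}; see also \citet[Lemma~2]{source}. Part (b) is the time-varying bounded real lemma of \citet{dullerud1999}, where varying dimensions are handled by padding with zeros.

\begin{lmm}\label{knownlemma}
(a) A $\gamma$-certified system is exponentially stable and satisfies $\|G\|<\gamma$. (b) If $G$ is a single exponentially stable LTV system, with no edges, and $\|G\|<\gamma$, then $G$ is $\gamma$-certified.
\end{lmm}

The systems to which the BT method of \citet{source} applies, called strongly stable there, are exactly those that are $\gamma$-certified for some $\gamma$.

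\section{Model Reduction by Reweighting}\label{methodsection}
\subsection{Link Schedules and Normalized Realizations}
\begin{dfn}
A link schedule for $G$ consists of integers $0\le r^{(ij)}(t)\le n^{(ij)}(t)$ and uniformly bounded matrices $S^{(ij)}(t)$ and $R^{(ij)}(t)^T$, both of size $r^{(ij)}(t)\times n^{(ij)}(t)$. It defines the reduced system $G_r$ with spatial dimensions $r^{(ij)}(t)$ and matrices
\[
T_r^{(k)}(t)=\diag\big(I,S_{\Out}^{(k)}(t+1),I\big)\,T^{(k)}(t)\,\diag\big(I,R_{\In}^{(k)}(t),I\big).
\]
\end{dfn}

Thus the sender compresses each message with $S^{(ij)}$, the receiver expands it with $R^{(ij)}$, and the subsystems are otherwise unchanged. Truncating spatial states is a special case, in which $S^{(ij)}R^{(ij)}=I$.

Given a solution of (\ref{eq:lmi}), multiply each state by the square root of its matrix $X$, and multiply the input by $\gamma$. This gives a realization of $G/\gamma$ with the same port dimensions. By (\ref{eq:lmi}), its matrices satisfy
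\begin{equation}\label{eq:normalized}
\|T^{(k)}(t)\|\le\rho<1\qquad\text{for all $t$ and $k$}
\end{equation}
for some $\rho$. We call such a realization \emph{normalized} and put $\tau=1/(1-\rho)$. Conversely, a normalized system is $1$-certified, with identity matrices as the solution.

Until Theorem~\ref{mainthm}, $G$ is normalized, and the $d_k$ need only be upper bounds on its port dimensions. We assume $m(0)=0$, since the initial states vanish. We also assume $\bar d\ge1$, since otherwise every link can be deleted without error.

\subsection{Reweighting}
The channels leaving $k$ at time $t$ take values in the range of the second block row of $T^{(k)}(t-1)$. Choose an orthonormal basis of this range for each $k$, extend the basis vectors by zeros to $\mathbb R^{m(t)}$, and collect them as the columns of $W_a(t)$. Form $W_b(t)$ in the same way from the row spaces of the second block columns of the $T^{(k)}(t)$, which involve the channels entering $k$. Both matrices have orthonormal columns, at most $\bar d$ in number.

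We call $\delta(t)\in[-1,1]^{m(t)}$ \emph{admissible} if it solves
\begin{equation}\label{eq:degree}
W_a(t)^T\diag(\delta(t))\,W_a(t)=0\qquad\text{and}\qquad W_b(t)^T\diag(\delta(t))\,W_b(t)=0.
\end{equation}
Each channel has one sender and one receiver, so both left-hand sides are symmetric and block-diagonal, with blocks of size at most $d_k$. Hence (\ref{eq:degree}) consists of at most $\sum_kd_k(d_k+1)\le2\bar d_2$ scalar equations. They are a matrix version of preserving weighted degrees.

For an admissible sequence $\delta$, let $G_\delta$ be the system in which both the sender and the receiver multiply channel $e$ by $(1+\delta_e(t))^{1/2}$, and the channels with $\delta_e(t)=-1$ are deleted.

\begin{lmm}\label{preservelemma}
System $G_\delta$ is normalized with the same $\rho$, and its port dimensions are at most $d_k$.
\end{lmm}
\begin{proof}
Before the zero rows and columns are deleted, each new matrix has the form $\Sigma_{\Out}T\Sigma_{\In}$, where $T=T^{(k)}(t)$ and the diagonal factors hold the channel multipliers. By (\ref{eq:degree}), $\Sigma_{\Out}$ preserves the norm of every vector in the range of $T$, and $\Sigma_{\In}$ preserves the norm of every vector in the range of $T^T$. Therefore $\|\Sigma_{\Out}T\Sigma_{\In}\|=\|T\Sigma_{\In}\|=\|\Sigma_{\In}T^T\|=\|T\|$. Diagonal scalings do not increase the rank of a block row or column.
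\end{proof}

We now compress the equations. Let $\xi(t)$ consist of all temporal states, followed by $W_a(t)^T$ times the vector of channels. Define $\zeta(t)$ in the same way with $W_b(t)^T$. For $G_\delta$, define $\xi_\delta(t)$ from the channel values before the sender's multiplication, and $\zeta_\delta(t)$ from the values after the receiver's multiplication. Then
\begin{equation}\label{eq:compressed}
\zeta_\delta(t)=M_\delta(t)\xi_\delta(t),\qquad
\begin{bmatrix}\xi_\delta(t+1)\\y_\delta(t)\end{bmatrix}
=\begin{bmatrix}A(t)&B(t)\\C(t)&D(t)\end{bmatrix}
\begin{bmatrix}\zeta_\delta(t)\\u(t)\end{bmatrix},
\end{equation}
and $G$ is the case $\delta=0$. The block matrix is a compression of a permutation of $\diag(T^{(k)}(t))_{k\in V}$, so it has norm at most $\rho$, and it does not depend on $\delta$. Omitting $t$, we have
\[
M_\delta=M+\sum_e\delta_eb_ea_e^T,\qquad M=\diag(I,W_b^TW_a),
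\]
where $a_e^T$ and $b_e^T$ are the $e$th rows of $W_a$ and $W_b$, padded with zeros in the temporal coordinates. The matrices $\Pi_a=\sum_ea_ea_e^T$ and $\Pi_b=\sum_eb_eb_e^T$ are the orthogonal projections onto the nontemporal coordinates. The dimension of $\xi$ is at most $\bar n$.

Put $\Delta_a=I-M^TM\succeq0$ and $\Delta_b=I-MM^T\succeq0$. Expanding the products gives
\begin{equation}\label{eq:defects}
\sum_e(a_e-M^Tb_e)(a_e-M^Tb_e)^T=\Delta_a,\qquad \sum_e(b_e-Ma_e)(b_e-Ma_e)^T=\Delta_b.
\end{equation}
Any solution $g\in\mathbb R^m$ of (\ref{eq:degree}) satisfies $\sum_eg_ea_ea_e^T=0$ and $\sum_eg_eb_eb_e^T=0$, and hence
\begin{equation}\label{eq:twoforms}
\sum_eg_eb_ea_e^T=\sum_eg_e(b_e-Ma_e)a_e^T=\sum_eg_eb_e(a_e-M^Tb_e)^T.
\end{equation}
These identities let us charge a perturbation to the energy that the links already dissipate. Finally, define
\[
\Lambda(t)=\big(I-\tfrac14\Delta_b(t)\big)^{-1}\qquad\text{and}\qquad F(t)=A(t)\Lambda(t)M(t).
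\]
Since $1-z\le(1-z/4)^2$ for $z\in[0,1]$, we have $\|\Lambda M\|\le1$ and $\|F(t)\|\le\rho$. The matrices $F(t)$ do not depend on $\delta$.

\section{Error Bounds}\label{errorsection}
Fix $\lambda\in(0,1]$. We choose $\delta(0),\delta(1),\ldots$ in order, aiming at $\|G-G_\delta\|\le\lambda$. Once the weights before time $t$ are fixed, define linear maps of the past inputs $u=(u(0),\ldots,u(t-1))$ by
\[
\cX u=\frac{\xi_\delta(t)}{\sqrt2},\qquad \cE u=\frac{\xi_\delta(t)-\xi(t)}{\lambda},\qquad
\cY u=\Big(\frac{y_\delta(s)-y(s)}{\lambda}\Big)_{s<t}.
\]
Set
\[
J(t)=I-\cY^T\cY-\cX^T\cX-\cE^T\cE,\qquad P(t)=2I+\cX J(t)^{-1}\cX^T+\cE J(t)^{-1}\cE^T,
\]
where $P(t)$ is defined when $J(t)\succ0$. At $t=0$ there are no past inputs, so this condition is vacuous and $P(0)=2I$. If $J(t)\succ0$ for all $t$, then $\|G-G_\delta\|\le\lambda$. The matrix $P(t)$ measures how close this condition is to failing.

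The next lemma is the core of the argument. When there are many channels, it removes a quarter of them while controlling any prescribed short list of linear functionals of $P(t+1)$.

\begin{lmm}\label{steplemma}
Suppose that $J(t)\succ0$, and let $Q_1,\ldots,Q_\kappa\succeq0$ have the size of $P(t+1)$. There is an admissible $\delta(t)$ such that $J(t+1)\succ0$,
\begin{equation}\label{eq:tests}
\tr\big[Q_i(P(t+1)-3I)\big]\le\tr\big[F(t)^TQ_iF(t)(P(t)-3I)\big]\qquad\text{for } i=1,\ldots,\kappa,
\end{equation}
and the number of channels that remain at time $t$ is at most
\begin{equation}\label{eq:count}
\frac34\,m(t)+c_1\Big(\bar d_2+\kappa+\frac{\bar d+\tr[\Pi_a(t)P(t)]}{\lambda^2}\Big),\qquad c_1=12288.
\end{equation}
\end{lmm}
\begin{proof}
We omit the argument $t$ and write $\phi=\bar d+\tr[\Pi_aP]$.

\emph{Step 1: a barrier matrix.} The maps
\[
\cX_\delta=M_\delta\cX\qquad\text{and}\qquad\cE_\delta=M\cE+\frac{\sqrt2}{\lambda}(M_\delta-M)\cX
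\]
send $u$ to $\zeta_\delta/\sqrt2$ and $(\zeta_\delta-\zeta)/\lambda$. For $\theta\ge0$, let
\[
H(\delta,\theta)=\begin{bmatrix}I-\cY^T\cY&\cX_\delta^T&\cE_\delta^T\\ \cX_\delta&I&0\\ \cE_\delta&0&I\end{bmatrix}-\theta\,\Xi,
\qquad \Xi=\diag(\cX^T\Delta_a\cX,\Delta_b,\Delta_b)\succeq0.
\]
When $H(\delta,\theta)\succ0$, let $P_{\delta,\theta}$ be the sum of the last two diagonal blocks of its inverse. We claim that in this case
\begin{equation}\label{eq:node}
J(t+1)\succ0\qquad\text{and}\qquad P(t+1)-3I\preceq A(P_{\delta,\theta}-3I)A^T.
\end{equation}
Indeed, $H(\delta,0)\succeq H(\delta,\theta)\succ0$. Thus the Schur complement $J_\delta=I-\cY^T\cY-\cX_\delta^T\cX_\delta-\cE_\delta^T\cE_\delta$ is positive definite, and
\[
P_{\delta,\theta}\succeq P_{\delta,0}=2I+\cX_\delta J_\delta^{-1}\cX_\delta^T+\cE_\delta J_\delta^{-1}\cE_\delta^T.
\]
At time $t+1$, the maps $\cX$ and $\cE$ become $[A\cX_\delta\ \ B/\sqrt2]$ and $[A\cE_\delta\ \ 0]$, and $\cY$ gains the block row $[C\cE_\delta\ \ 0]$. The block matrix in (\ref{eq:compressed}) is a contraction, so $J(t+1)\succeq\diag(J_\delta,\frac12I)\succ0$. Consequently
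\[
P(t+1)\preceq2I+A(P_{\delta,0}-2I)A^T+BB^T,
\]
and $BB^T\preceq I-AA^T$ gives (\ref{eq:node}).

\emph{Step 2: the starting point.} The Schur complement of the last two diagonal blocks of $H(0,\frac14)$ is
\[
\tilde J=I-\cY^T\cY-\cX^T\big(\tfrac14\Delta_a+M^T\Lambda M\big)\cX-\cE^TM^T\Lambda M\cE.
\]
Since $M^T\Lambda M=(I-\Delta_a)(I-\frac14\Delta_a)^{-1}\preceq I-\frac14\Delta_a$, we have $\tilde J\succeq J$, and so $H(0,\frac14)\succ0$. Its inverse has first diagonal block $\tilde J^{-1}\preceq J^{-1}$, and block inversion gives
\[
P_{0,1/4}\preceq2\Lambda+\Lambda M(P-2I)M^T\Lambda.
\]
Moreover,
\[
2(\Lambda-\Lambda MM^T\Lambda)=\tfrac32\Delta_b\Lambda^2\preceq3\big(\tfrac12\Delta_b+\tfrac1{16}\Delta_b^2\big)\Lambda^2=3(I-\Lambda MM^T\Lambda).
\]
Combining the last two displays,
\begin{equation}\label{eq:start}
P_{0,1/4}-3I\preceq\Lambda M(P-3I)M^T\Lambda.
\end{equation}
By (\ref{eq:node}) and (\ref{eq:start}), the choice $\delta=0$ gives $J(t+1)\succ0$ and (\ref{eq:tests}). It proves the lemma unless
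\begin{equation}\label{eq:large}
m>c_1\big(\bar d_2+\kappa+\phi/\lambda^2\big),
\end{equation}
which we assume from now on.

\emph{Step 3: a minimization problem.} Write $H(\delta)=H\big(\delta,\frac14(1-|\delta|^2/m)\big)$ for $\delta\in[-1,1]^m$. Let
\[
\Gamma_0=\diag(\cX^T\Pi_a\cX,\Pi_b,\Pi_b),\qquad \Gamma_i=\diag(0,Q_i,Q_i)\quad(1\le i\le\kappa),
\]
and define $\varphi_i(\delta)=\tr[\Gamma_iH(\delta)^{-1}]-\tr[\Gamma_iH(0)^{-1}]$ for $0\le i\le\kappa$ on the set
\[
\mathcal D=\Big\{\delta\text{ admissible}:\ \sum_e\delta_e=0,\ H(\delta)\succ0\Big\}.
\]
By (\ref{eq:node}) and (\ref{eq:start}), it suffices to find $\delta\in\mathcal D$ with all $\varphi_i(\delta)\le0$ and with at least $m/4$ entries equal to $-1$.

The matrix $\Lambda M$ is a block-diagonal contraction, so $M^T\Lambda\Pi_b\Lambda M\preceq\Pi_a$. Step~2 therefore gives
\begin{equation}\label{eq:self}
\tr[\Gamma_0H(0)^{-1}]+1\le2\tr[\Pi_aP]+3\bar d+1\le4\phi.
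\end{equation}
Let $\omega=(1+2/\lambda^2)^{1/2}$, so that $\omega^2\le3/\lambda^2$. Define the column vectors
\[
\hat a_e=(\cX^Ta_e,\,0,\,0)\qquad\text{and}\qquad\hat b_e=\omega^{-1}\big(0,\,b_e,\,\sqrt2\,b_e/\lambda\big).
\]
Define $\check a_e$ and $\check b_e$ by the same formulas, with $a_e-M^Tb_e$ and $b_e-Ma_e$ in place of $a_e$ and $b_e$. With $U(g)=\omega\sum_eg_e\hat b_e\hat a_e^T$, we have
\begin{equation}\label{eq:H}
H(\delta)=H(0)+U(\delta)+U(\delta)^T+\frac{|\delta|^2}{4m}\,\Xi.
\end{equation}
The definitions of $\Pi_a$ and $\Pi_b$, together with (\ref{eq:defects}), yield
\begin{equation}\label{eq:sums}
\sum_e\big(\hat a_e\hat a_e^T+\hat b_e\hat b_e^T\big)\preceq\Gamma_0,\qquad
\sum_e\big(\check a_e\check a_e^T+\check b_e\check b_e^T\big)\preceq\Xi.
\end{equation}

The set $\mathcal D_1=\{\delta\in\mathcal D:\varphi_0(\delta)\le1\}$ is compact. To see this, let $\delta^j\to\delta$ with $\delta^j\in\mathcal D_1$. Then $H(\delta)\succeq0$, and we need only exclude $H(\delta)z=0$ with $z\ne0$. For such a $z$, the Cauchy--Schwarz inequality gives
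\[
z^T\Gamma_0z\le\tr[\Gamma_0H(\delta^j)^{-1}]\;z^TH(\delta^j)z\longrightarrow0.
\]
By (\ref{eq:sums}), $\hat b_e^Tz=0$ for all $e$. Then (\ref{eq:H}) gives $z^TH(\delta)z\ge z^TH(0)z>0$, a contradiction.

For $p\ge m+\log(\kappa+1)$, consider on $\mathcal D$ the function
\[
\Psi_p(\delta)=\log\sum_{i=0}^\kappa\exp\big(p\,\varphi_i(\delta)\big)-|\delta|^2.
\]
Every point with $\Psi_p(\delta)\le\Psi_p(0)=\log(\kappa+1)$ satisfies
\begin{equation}\label{eq:nearly}
\max_i\varphi_i(\delta)\le\frac{m+\log(\kappa+1)}{p}\le1,
\end{equation}
and so lies in $\mathcal D_1$. Hence $\Psi_p$ has a minimizer on $\mathcal D$, and this minimizer satisfies (\ref{eq:nearly}).

\emph{Step 4: a minimizer $\delta$ has at most $m/4$ entries in $(-1,1)$.} Suppose otherwise. Put $Z=H(\delta)^{-1}$ and $w_e=\hat a_e^TZ\hat a_e+\hat b_e^TZ\hat b_e$. By (\ref{eq:self}), (\ref{eq:sums}), and (\ref{eq:nearly}), $\sum_ew_e\le4\phi$. Thus at most $m/8$ indices have $w_e>32\phi/m$, and the set
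\[
\mathcal I=\{e:\ |\delta_e|<1,\ w_e\le32\phi/m\}
\]
has more than $m/8$ elements. Let $\mathcal S$ be the space of vectors $g$ that are supported on $\mathcal I$, solve (\ref{eq:degree}), and satisfy
\[
\sum_eg_e=0,\qquad\delta^Tg=0,\qquad\tr[Z\Gamma_iZ\,U(g)]=0\quad(0\le i\le\kappa).
\]
There are at most $2\bar d_2+\kappa+3\le m/16$ equations, by (\ref{eq:large}). Hence $\dim\mathcal S\ge m/16$.

Let $\mu_i$ be the probability weights proportional to $\exp(p\varphi_i(\delta))$, and set $\Omega=\sum_i\mu_iZ\Gamma_iZ\succeq0$. Define a positive semidefinite quadratic form on $\mathbb R^{\mathcal I}$ by
\[
\psi(g)=2\omega^2\Big\|\sum_eg_e\,\Omega^{1/2}\check b_e\hat a_e^TZ^{1/2}\Big\|_F^2
+2\omega^2\Big\|\sum_eg_e\,\Omega^{1/2}\check a_e\hat b_e^TZ^{1/2}\Big\|_F^2.
\]
By (\ref{eq:sums}), its trace is at most
\[
2\omega^2\sum_{e\in\mathcal I}w_e\big(\check b_e^T\Omega\check b_e+\check a_e^T\Omega\check a_e\big)\le\frac{192\,\phi}{\lambda^2m}\tr[\Omega\Xi].
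\]
Its restriction to $\mathcal S$ has no larger trace. So there is a unit vector $g\in\mathcal S$ with
\[
\psi(g)\le\frac{3072\,\phi}{\lambda^2m^2}\tr[\Omega\Xi]\le\frac{\tr[\Omega\Xi]}{4m},
\]
where the last inequality uses (\ref{eq:large}). By (\ref{eq:twoforms}), the matrix $U=U(g)$ satisfies both $U=\omega\sum_eg_e\check b_e\hat a_e^T$ and $U^T=\omega\sum_eg_e\check a_e\hat b_e^T$. Therefore
\begin{equation}\label{eq:second}
\tr\big[\Omega(U+U^T)Z(U+U^T)\big]=\big\|\Omega^{1/2}(U+U^T)Z^{1/2}\big\|_F^2\le\psi(g)\le\frac{\tr[\Omega\Xi]}{4m}.
\end{equation}

For small real $s$, the point $\delta+sg$ lies in $\mathcal D$, and $H(\delta+sg)=H(\delta)+s(U+U^T)+s^2\Xi/(4m)$. Expand the inverse. The first-order terms of the $\varphi_i$ vanish because $g\in\mathcal S$, and so
\[
\varphi_i(\delta+sg)=\varphi_i(\delta)+s^2\chi_i+O(|s|^3),\qquad
\chi_i=\tr\Big[Z\Gamma_iZ\Big((U+U^T)Z(U+U^T)-\frac{\Xi}{4m}\Big)\Big].
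\]
By (\ref{eq:second}), $\sum_i\mu_i\chi_i\le0$. It follows that
\[
\Psi_p(\delta+sg)=\Psi_p(\delta)+s^2\Big(p\sum_i\mu_i\chi_i-1\Big)+O(|s|^3)<\Psi_p(\delta)
\]
for small $s\ne0$, which contradicts minimality.

\emph{Step 5: passing to the limit.} Let $m_+$, $m_-$, and $m_0$ count the entries of a minimizer that equal $1$, equal $-1$, and lie in $(-1,1)$. The entries sum to zero, so $m_+\le m_-+m_0$. Thus $m\le2m_-+2m_0$, and Step~4 gives $m_-\ge m/4$. Let $p\to\infty$ along a sequence for which the minimizers converge in $\mathcal D_1$ and have their entries $-1$ in the same positions. By (\ref{eq:nearly}), the limit has the properties required in Step~3.
\end{proof}

To use Lemma~\ref{steplemma}, we must keep $\tr[\Pi_a(t)P(t)]$ small. A choice made now affects this quantity at all later times, but only a few test matrices $Q_i$ are affordable. The next proof shows how to select them.

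\begin{lmm}\label{passlemma}
There is an absolute constant $c_2$ such that each of the following bounds is achieved by some admissible sequence $\delta$ with $\|G-G_\delta\|\le\lambda$:
\begin{align*}
\text{(a)}\quad&\mavg(G_\delta)\le\tfrac34\mavg(G)+c_2\big(\bar d_2+\bar d/\lambda^2\big),\\
\text{(b)}\quad&\mmax(G_\delta)\le\tfrac34\mmax(G)+c_2\big(\bar d_2+\log^2(2\tau)+\bar n/\lambda^2\big).
\end{align*}
\end{lmm}
\begin{proof}
We apply Lemma~\ref{steplemma} at $t=0,1,\ldots$. Whatever tests are used, $J(t)\succ0$ for all $t$, which gives the error bound. For $t\le s$, define
\[
\Phi(s,t)=F(s-1)\cdots F(t),\quad O_s(t)=\Phi(s,t)^T\Phi(s,t),\quad f_s(t)=\tr O_s(t),\quad v_s(t)=\tr\big[O_s(t)(P(t)-3I)\big],
\]
with $\Phi(t,t)=I$. Note that $v_s(0)\le0$ and $\tr P(s)\le3\bar n+v_s(s)$. We say that $s$ is \emph{tracked} at step $t<s$ if $O_s(t+1)$ is one of the tests. In that case, (\ref{eq:tests}) reads $v_s(t+1)\le v_s(t)$.

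In both parts we fix a positive integer $L$ with $\rho^{2L}\le\frac12$, and we track each positive multiple $s$ of $L$ at the steps $s-L\le t<s$. This takes one test per step. For such $s$, we have $v_s(s)\le v_s(s-L)\le\frac12\tr P(s-L)$. Since $\tr P(0)\le2\bar n$, induction gives
\begin{equation}\label{eq:roots}
v_s(s-L)\le3\bar n\qquad\text{and}\qquad\tr P(s)\le6\bar n\qquad\text{for } s=L,2L,\ldots.
\end{equation}

\emph{Part (a).} Choose $L$ with $6\bar nL\rho^{2L}\le1$. Let $\mathcal B_j=\{jL,\ldots,(j+1)L-1\}$ and
\[
\bar Q_j(t)=\sum_{s\in\mathcal B_j,\ s\ge t}\Phi(s,t)^T\Pi_a(s)\Phi(s,t).
\]
At each step $t\in\mathcal B_j$, use the two further tests $\bar Q_j(t+1)$ and $\bar Q_{j+1}(t+1)$, so that $\kappa=3$. By (\ref{eq:tests}), the quantity
\[
\sigma_j(t)=\sum_{s\in\mathcal B_j,\ s<t}\tr\big[\Pi_a(s)(P(s)-3I)\big]+\tr\big[\bar Q_j(t)(P(t)-3I)\big]
\]
is nonincreasing for $\max\{0,(j-1)L\}\le t\le(j+1)L$. We have $\sigma_0(0)\le0$. For $j\ge1$, we have $\bar Q_j((j-1)L)\preceq L\rho^{2L}I$ and $\tr P((j-1)L)\le6\bar n$, so $\sigma_j((j-1)L)\le1$. Evaluating $\sigma_j$ at $t=(j+1)L$ gives
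\[
\sum_{s\in\mathcal B_j}\tr[\Pi_a(s)P(s)]\le3\bar dL+1\le4\bar dL.
\]
Averaging (\ref{eq:count}) over time proves (a).

\emph{Part (b).} Let $\nu=\lceil2\log_2(2\tau)\rceil$ and $L=2^\nu$. Then
\[
\rho^{2L}\le\exp(-2L/\tau)\le\exp(-4\cdot2^{\nu/2})\le\frac1{2\nu}.
\]
For $t\le r\le s$, we have $O_s(t)\preceq O_r(t)$. Since $P(t)\succeq0$, it follows that
\begin{equation}\label{eq:inherit}
v_s(t)\le v_r(t)+3\big(f_r(t)-f_s(t)\big).
\end{equation}
So $s$ need not be tracked while some earlier time $r$ with $f_r$ close to $f_s$ is tracked.

Suppose that $s$ is not a multiple of $L$. Let $2^i$ be the largest power of two dividing $s$, and call $i\in\{0,\ldots,\nu-1\}$ the level of $s$. Put $s^\pm=s\pm2^i$ and
\[
\eta_s(t)=f_{s^-}(t)-f_{s^+}(t)\qquad(0\le t\le s^-).
\]
Let $t_s$ be the largest $t\le s^-$ with $\eta_s(t)\le\bar n/\nu$, and let $t_s=0$ if there is none. For a multiple $s$ of $L$, let $t_s=\max\{0,s-L\}$. We track every $s$ at the steps $t_s\le t<s$.

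First we count the times tracked at step $t$. One is a multiple of $L$. The intervals $[s^-,s^+)$ of a given level are disjoint, so each level has at most one $s$ with $s^-\le t<s$. Every other tracked $s$ has $t_s<t+1\le s^-$, and hence $\eta_s(t+1)>\bar n/\nu$. Within one level, these numbers sum to at most $f_{t+1}(t+1)\le\bar n$, again by disjointness. Thus $\kappa\le1+\nu+\nu^2$.

Next we show that $t_{s^-}\le t_s$ whenever $s$ is not a multiple of $L$. This is clear if $t_{s^-}=0$, so assume $t_{s^-}>0$. If $s^-$ is a multiple of $L$, then
\[
\eta_s(t_{s^-})\le f_{s^-}(s^--L)\le\bar n\rho^{2L}\le\bar n/\nu.
\]
Otherwise, the interval associated with $s^-$ contains $[s^-,s^+)$, and so $\eta_s(t_{s^-})\le\eta_{s^-}(t_{s^-})\le\bar n/\nu$. In either case, the maximality of $t_s$ gives the claim.

For such $s$, either $t_s=0$ and $v_s(t_s)\le0$, or (\ref{eq:inherit}) and $t_{s^-}\le t_s\le s^-$ give
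\[
v_s(t_s)\le v_{s^-}(t_s)+3\bar n/\nu\le v_{s^-}(t_{s^-})+3\bar n/\nu.
\]
The map $s\mapsto s^-$ reaches a multiple of $L$ in at most $\nu$ iterations. With (\ref{eq:roots}), this shows that $v_s(s)\le v_s(t_s)\le6\bar n$, and hence $\tr P(s)\le9\bar n$, for every $s$. Substituting into (\ref{eq:count}) proves (b).
\end{proof}

We can now prove the main result, in which $G$ is no longer assumed to be normalized.

\begin{thm}\label{mainthm}
There is an absolute constant $c$ with the following property. Let $G$ be a $\gamma$-certified system of the form (\ref{eq:system}), and let $\epsilon\in(0,1)$. Then some link schedule yields a $\gamma$-certified system $G_r$ with $\|G-G_r\|<\epsilon\gamma$ and
\begin{equation}\label{eq:avgbound}
\mavg(G_r)\le c\Big(\bar d_2+\frac{\bar d}{\epsilon^2}\Big).
\end{equation}
A possibly different link schedule yields a $\gamma$-certified system $G_r$ with $\|G-G_r\|<\epsilon\gamma$ and
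\begin{equation}\label{eq:maxbound}
\mmax(G_r)\le c\Big(\bar d_2+\frac{\bar n}{\epsilon^2}+\log^2(2\tau)\Big),
\end{equation}
where $\tau=1/(1-\rho)$ is obtained through (\ref{eq:normalized}) from any solution of (\ref{eq:lmi}).
\end{thm}
\begin{proof}
If $\bar d=0$, delete all links. Otherwise, normalize $G$ and choose a positive integer $j^*$ with $(3/4)^{j^*}\mmax(G)\le1$. For $j=1,\ldots,j^*$, apply Lemma~\ref{passlemma}(a) to the current system with
\[
\lambda_j=\frac{\epsilon}{10}\Big(\frac9{10}\Big)^{j^*-j}.
\]
By Lemma~\ref{preservelemma}, every intermediate system is normalized with the same $\rho$ and has port dimensions at most $d_k$. The total error is at most $\sum_j\lambda_j<\epsilon$. The final average number of channels is at most
\[
1+c_2\bar d_2\sum_{i\ge0}\Big(\frac34\Big)^i+\frac{100\,c_2\bar d}{\epsilon^2}\sum_{i\ge0}\Big(\frac{25}{27}\Big)^i,
\]
which gives (\ref{eq:avgbound}). Using Lemma~\ref{passlemma}(b) instead gives (\ref{eq:maxbound}).

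The passes compose to a single selection and scaling of channels, with multipliers at most $2^{j^*/2}$. Together with the factors $X^{(ij)}(t)^{\pm1/2}$ from the normalization, they form a link schedule for the original system. Undoing the input scaling multiplies the error by $\gamma$. Since the last system is normalized, $G_r$ satisfies (\ref{eq:lmi}) with the original matrices $X^{(k)}(t)$ and with identity matrices on the links.
\end{proof}

Since $G_r$ is strongly stable, its temporal states can afterwards be reduced by the BT method of \citet{source}. The two error bounds then add.

\section{Eventually Time-Periodic Systems}\label{etpsection}
A system is $(h,q)$-eventually time-periodic (ETP) if $T^{(k)}(t+q)=T^{(k)}(t)$ for all $k$ and all $t\ge h$. Time-invariant, time-periodic, and finite-horizon systems are all of this kind. For them, the schedule can be described by finitely many matrices.

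\begin{crly}\label{etpcrly}
If $G$ in Theorem~\ref{mainthm} is $(h,q)$-ETP, then either conclusion holds, with $c+1$ in place of $c$, for a system $G_r$ that is $(h',q')$-ETP, for some $h'\ge h$ and some multiple $q'$ of $q$.
\end{crly}
\begin{proof}
We may assume $\bar d\ge1$. Take $G_r$ from Theorem~\ref{mainthm}, and let $X_r(t)$ collect its solutions of (\ref{eq:lmi}) at time $t$. Viewed as a single LTV system, $G-G_r$ is exponentially stable with norm less than $\epsilon\gamma$. By Lemma~\ref{knownlemma}(b), it is $\epsilon\gamma$-certified by some bounded sequence $\Theta(t)$. Choose an infinite subsequence of the times $h+q\mathbb N_0$ along which every $r^{(ij)}(t)$ is constant and both $X_r(t)$ and $\Theta(t)$ converge.

Let $t_1<t_2$ be two of its terms. Keep the matrices of $G_r$ on $[0,t_2)$, and then repeat those on $[t_1,t_2)$ forever. Extend $X_r$ and $\Theta$ in the same way. Since $t_1\ge h$ and $q$ divides $t_2-t_1$, the new system also comes from a link schedule for $G$, and it is $(t_1,t_2-t_1)$-ETP.

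The only new inequalities are those for time $t_2-1$, with $X_r(t_2)$ and $\Theta(t_2)$ replaced by $X_r(t_1)$ and $\Theta(t_1)$. For large $t_1$, they hold with half the original margins. By Lemma~\ref{knownlemma}(a), the new system is therefore $\gamma$-certified and has error less than $\epsilon\gamma$. The largest channel count has not increased. For fixed $t_1$ and large $t_2$, the average count has increased by at most one.
\end{proof}

\section{Illustrative Examples}\label{examplesection}
We first describe a class to which Theorem~\ref{mainthm} applies without solving any coupled LMIs. Let agent $k$ be an exponentially stable LTV system, of any order, with inputs $(z_{\In}^{(k)},u^{(k)})$, outputs $(z_{\Out}^{(k)},y^{(k)})$, and induced norm less than one. The signals $z_{\In}^{(k)}$ and $z_{\Out}^{(k)}$ lie in $\mathbb R^d$ and are coupled by
\[
z_{\In}^{(j)}(t+1)=\sum_{i:(i,j)\in E}K_{ji}(t)\,z_{\Out}^{(i)}(t).
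\]
Assume that, at each time, $\sum_i(K_{ji}K_{ji}^T)^{1/2}\preceq I$ for every $j$, and $\sum_j(K_{ji}^TK_{ji})^{1/2}\preceq I$ for every $i$. Write the polar decomposition as $K_{ji}=O_{ji}(K_{ji}^TK_{ji})^{1/2}$. Let the sender apply $(K_{ji}^TK_{ji})^{1/4}$ and the receiver apply $O_{ji}(K_{ji}^TK_{ji})^{1/4}$. At each vertex, the resulting writing and reading maps are contractions. By Lemma~\ref{knownlemma}(b), applied to each agent, the network is $1$-certified, and $d_k\le d$. So on average $cN(d^2+d/\epsilon^2)$ scalars per time-step reproduce it within $\epsilon$, however dense the graph and however slow the dynamics.

For the lower bound, consider the complete graph with $u^{(k)},y^{(k)}\in\mathbb R^d$ and
\begin{equation}\label{eq:average}
x^{(k)}(t+1)=x^{(kj)}(t+1)=\frac{u^{(k)}(t)}{\sqrt N}\quad(j\ne k),\qquad
y^{(k)}(t)=\frac1{\sqrt N}\Big(x^{(k)}(t)+\sum_{i\ne k}x^{(ik)}(t)\Big).
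\end{equation}
Each output is the average of the previous inputs. This system is $2$-certified, with every $X$ equal to $2I$. It has $\rho=1/\sqrt2$, $d_k=d$, and $\bar n=2Nd$.

\begin{thm}\label{lowerthm}
Let $G$ be given by (\ref{eq:average}), and let $N^{-1/2}\le\epsilon\le1/8$. Let $\hat G$ be any system of the form (\ref{eq:system}) with the same vertices, inputs, and outputs, and with arbitrary states and matrices. If $\|G-\hat G\|\le\epsilon$, then $\hat G$ uses at least $Nd/(32\epsilon^2)$ channels at every time $t\ge1$.
\end{thm}
\begin{proof}
Let $K$ be the block of $\hat G$ that maps $u(t-1)$ to $y(t)$. The corresponding block $K_0$ of $G$ is an orthogonal projection of rank $d$, all of whose $d\times d$ blocks equal $I/N$. Since $\|K-K_0\|\le\epsilon$,
\begin{equation}\label{eq:mass}
\sum_{i,j}\tr K_{ji}=N\tr[K_0K]\ge Nd(1-\epsilon)
\end{equation}
and $\|K\|_F\le\epsilon\sqrt{Nd}+\sqrt d\le2\epsilon\sqrt{Nd}$. For $i\ne j$, the block $K_{ji}$ factors through the spatial state of $\hat G$ on $(i,j)$ at time $t$. If $\hat G$ has $\hat m$ channels at that time, the ranks of all the blocks therefore sum to at most $\hat m+Nd$. We have $|\tr K_{ji}|\le(\operatorname{rank}K_{ji})^{1/2}\|K_{ji}\|_F$, so the Cauchy--Schwarz inequality gives
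\[
Nd/2\le(\hat m+Nd)^{1/2}\cdot2\epsilon\sqrt{Nd}.
\]
Hence $\hat m\ge Nd/(16\epsilon^2)-Nd\ge Nd/(32\epsilon^2)$.
\end{proof}

Since $\gamma=2$ here, Theorem~\ref{lowerthm} with $2\epsilon$ in place of $\epsilon$ shows that both (\ref{eq:avgbound}) and (\ref{eq:maxbound}) are sharp up to an absolute factor when $N^{-1/2}\le\epsilon\le1/16$ and $d\le\epsilon^{-2}$.

The same example separates reweighting from truncation. For $d=1$ all states are scalar, so BT can only keep or delete each of them, whichever gramians are used. Every entry of $K$ is then $0$ or $1/N$. By (\ref{eq:mass}), an error of at most $\epsilon$ requires at least $(1-\epsilon)N^2-N$ links at every time $t\ge1$. Theorem~\ref{mainthm} achieves that error with $O(N/\epsilon^2)$ links.

Finally, $\gamma$ cannot be replaced by $\|G\|$ in Theorem~\ref{mainthm}. Let $d=1$ and let $N$ be a power of two. Change the output coefficients in (\ref{eq:average}) so that $y(t+1)=K_0u(t)$, where $K_0$ is now an orthogonal matrix with entries $\pm N^{-1/2}$. This system is strongly stable, with $\|G\|=1$ and $d_k=1$. Any approximation within $\epsilon$ has $\|K-K_0\|_F^2\le\epsilon^2N$, and each unused link contributes $1/N$ to this sum. So at least $(1-\epsilon^2)N^2-N$ links are needed at every time $t\ge1$.

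\section{Conclusion}\label{conclusionsection}
The block-diagonal LMIs that certify a gain $\gamma$ also guarantee that a nonstationary network can be run with little communication. For $N$ subsystems with bounded port dimensions, an average of $O(N/\epsilon^2)$ scalar transmissions per time-step keeps the error below $\epsilon\gamma$, and this order is optimal for $N^{-1/2}\le\epsilon\le1/16$. No attempt was made to optimize the constants. We do not know whether the term $\sum_kd_k^2$ is needed for large port dimensions, whether the term $\log^2(2\tau)$ can be removed from (\ref{eq:maxbound}), or whether time-invariant networks admit time-invariant schedules of the same size.

\end{document}
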